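# SHARP APPROXIMATION THRESHOLDS FOR THE MINIMUM-NORM FIXED POINT OF LIPSCHITZ PSEUDOCONTRACTIONS IN $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a real $L_p$ space, where $1<p<\infty$ and $p\ne2$, and let $T:C\to C$ be a Lipschitz pseudocontraction with minimum-norm fixed point $x^*$, $\|x^*\|\le 1$. We ask how many evaluations of $T$ are needed to find $x\in C$ with $\|x-Tx\|\le\varepsilon$ and $\|x\|\le\rho\|x^*\|+\varepsilon$. The set $C$ and the Lipschitz constant are known, and other computation is not counted. If $0\in C$, the discretized Tikhonov path achieves an explicit ratio $\rho=\mu_p>1$ with a number of evaluations independent of the dimension. We prove that, for small fixed $\varepsilon$, every smaller ratio requires exponentially many evaluations in $\ell_p^d$ in the worst case, even for randomized methods and nonexpansive $T$. Without the assumption $0\in C$, the same transition occurs at a constant $\nu_p$, which exceeds $\mu_p$ for large $p$. In contrast, if $C$ is a nonexpansive retract of $\ell_p^d$, then $\rho=1$ is achieved with a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$.

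*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 68Q17.

*Key words and phrases.* Pseudocontraction, minimum-norm fixed point, path, $L_p$ space, oracle complexity, nonexpansive retract.

## 1. INTRODUCTION

Fixed points of a pseudocontraction $T:C\to C$ are the zeros of the accretive operator $I-T$. When there are many, the one of least norm is the natural choice. In Hilbert space, Yao, Colao, Marino and Xu [20] approximated it under the assumption $0\in C$ and asked how to treat general $C$. Zegeye, Shahzad and Alghamdi [21] and Dong, Yao, Chen and Liou [9] showed that the path

$$x_t=(1-\beta)P_C[(1-t)x_t]+\beta Tx_t \tag{1.1}$$

converges to it wherever the origin lies. Under conditions on the parameters and the iterates, the same conclusion is given in [9] for the discretization

$$x_{n+1}=(1-\beta_n)P_C[(1-\alpha_n)x_n]+\beta_nTx_n. \tag{1.2}$$

For $0\in C$, the path and suitable discretizations also converge in $L_p$ [17, 6]. Their limit, however, is the image of $0$ under the sunny nonexpansive retraction onto the fixed point set, and it need not have least norm. The method of Matsushita and Takahashi [15] does reach the nearest fixed point of a nonexpansive mapping. Each of its steps uses the convex hull of a whole set of approximate fixed points, so it is not specified by finitely many values of $T$.

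This leaves two questions. How close to the minimum norm can one come in $L_p$ by evaluating $T$? Can the assumption $0\in C$ still be removed at no cost?

Recent complexity results in normed spaces concern finding an arbitrary approximate fixed point. They include dimension-free bounds [3, 14] and polynomial query bounds for contractions in $\ell_\infty^d$ [5] and $\ell_p^d$ [13]. The complexity results for selecting a solution in [19, 22] are Euclidean.

This paper answers both questions for $1<p<\infty$, $p\neq 2$. Let $T$ be $L$-Lipschitz with $\|x^*\|\le1$. We seek $x\in C$ with

$$\|x-Tx\|\le\varepsilon,\qquad \|x\|\le\rho\|x^*\|+\varepsilon, \tag{1.3}$$

and we count only evaluations of $T$, which must be made at points of $C$.

- If $0\in C$, then (1.2) with constant parameters achieves
$$\rho=\mu_p=\max_{0\le s\le1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{q-1}+(1-s)^{q-1}\big)^{1/q},\qquad q=\frac p{p-1}, \tag{1.4}$$
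in a dimension-free number of steps. For every smaller $\rho$ and small fixed $\varepsilon$, any method needs $e^{\Omega(d)}$ evaluations on a certain polyhedron in $\ell_p^d$ (Theorems 3.3 and 3.7).
- For general $C$ there is again an exact threshold $\nu_p$ between dimension-free and exponential cost (Theorems 3.6 and 3.7). We have $\mu_p\le2$, whereas $\nu_p\to3$ as $p\to\infty$. So for large $p$ the assumption $0\in C$ cannot be removed without loss.
- If $C$ is a nonexpansive retract of $\ell_p^d$, such as the whole space or a box, then $\rho=1$ is achieved with $O(d^5\log^9(2dL/\varepsilon))$ evaluations (Theorem 3.12). The method uses paths that regularize essentially two coordinates at a time.

Several ideas come from earlier work. The exponential bound combines Opial's example of asymmetry in $L_p$ [16] with hiding by concentration, as in [10]. The method for general $C$ is related to the minimal points of Beauzamy and Maurey [2]. Lemma 3.10 is a quantitative form of the two-coordinate structure of contractive subsets of $\ell_p$ found by Davis and Enflo [7], and it uses the gluing argument of Baker and Pixley [1]. The subroutine for contractions is due to Haslebacher, Lill, Schnider and Weber [13].

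## 2. PRELIMINARIES

Throughout, $1<p<\infty$, $p\ne2$ and $q=p/(p-1)$. The space $X$ is a real $L_p$ space, for instance $\ell_p^d$, and $C\subset X$ is nonempty, closed and convex. We use the following notation.

- $j(s)=|s|^{p-1}\operatorname{sgn}s$ and $Jx=j\circ x\in L_q$. Thus $pJ$ is the derivative of $\|\cdot\|^p$.
- $B(x,r)$ is a closed ball, and $\mathbb E$ denotes expectation.
- $K$ is a positive constant that depends only on $p$ and may change from line to line.

The function $j$ is increasing, odd and multiplicative. On bounded sets, $j$ and $J$ are Hölder continuous of order $\min\{1,p-1\}$, and $j^{-1}$ is Hölder continuous of order $\min\{1,q-1\}$.

A mapping $T:C\to C$ is a *pseudocontraction* if $A=I-T$ satisfies

$$\langle Ax-Ay,J(x-y)\rangle\ge0,\qquad x,y\in C. \tag{2.1}$$

Nonexpansive mappings are pseudocontractions. We always take $L\ge1$ and $0<\varepsilon<1$. The first lemma is standard, and the iteration in it is that of Bruck [4].

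**Lemma 2.1.** *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction. For $t>0$ and $u\in C$, the equation $Az+t(z-u)=0$ has a unique solution $z=R_tu\in C$. The mapping $R_t$ is nonexpansive, $Fix(R_t)=Fix(T)$, and $\|u-R_tu\|\le\|Au\|/t$. If $t\le1$, $\beta=t/(18L^2)$ and $x\in C$, then*

$$x'=(1-\beta-\beta t)x+\beta tu+\beta Tx \tag{2.2}$$

*belongs to $C$ and satisfies $\|x'-R_tu\|\le\big(1-t^2/(72L^2)\big)\|x-R_tu\|$.*

*Proof.* By Deimling [8], a continuous strongly pseudocontractive self-mapping of $C$ has a unique fixed point. Apply this to $z\mapsto(Tz+tu)/(1+t)$. The stated properties of $R_t$ follow from (2.1).

The operator $Fx=Ax+t(x-u)$ is $3L$-Lipschitz and vanishes at $z$, and $x'=x-\beta Fx$. By (2.1),

$$(1+\beta t)\|x'-z\|\le\|x'-z+\beta Fx'\|=\|x-z+\beta(Fx'-Fx)\|\le(1+9L^2\beta^2)\|x-z\|.$$

Since $9L^2\beta^2=\beta t/2$, the error is multiplied by at most $1-\beta t/4$. ∎

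Since $X$ is strictly convex, $Fix(T)=Fix(R_t)$ is closed and convex. If it is nonempty, it has a unique element $x^*$ of least norm. Let $\mathcal P(C,L)$ be the class of $L$-Lipschitz pseudocontractions $T:C\to C$ with $\|x^*\|\le1$. Any other known bound on $\|x^*\|$ reduces to this one by scaling.

A point $x\in C$ satisfying (1.3) is a *$(\rho,\varepsilon)$-solution*. A *method* knows $X$, $C$, $L$ and $\varepsilon$. It evaluates $T$ at adaptively chosen points of $C$ and returns a point of $C$. All other operations, including projections onto $C$, are free.

We now define the two constants. The first is

$$\mu_p=\sup\frac{\|\xi-\mathbb E\xi\|_p}{\|\xi\|_p},$$

where $\xi$ ranges over nonzero real random variables in $L_p$. Clearly $\mu_p\le2$. By Franchetti [11], it is given by (1.4). Strictness in Hölder's inequality then gives $\mu_p>1$.

**Lemma 2.2.**

(i) *If $c,v\in X$ and $\langle c,J(v-c)\rangle\ge0$, then $\|c\|\le\mu_p\|v\|$.*

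(ii) *If $1\le\rho<\mu_p$, there is a finitely valued real random variable $\zeta$ with $\|1+\zeta\|_p<1/\rho$, $\mathbb E\zeta<0$ and $\mathbb Ej(\zeta)=0$. The last condition can be replaced by $\mathbb Ej(\zeta)>0$.*

*Proof.* (i) We may assume that $w=v-c\ne0$. Put $s=\langle v,Jw\rangle/\|w\|^p$, so that $s\ge1$. On $\{w\ne0\}$, with the probability density $|w|^p/\|w\|^p$, the function $v/w$ has mean $s$. Off this set, $v-sw=v$. Hence $\|v-sw\|\le\mu_p\|v\|$. The point $c=v-w$ lies between $v$ and $v-sw$, which proves (i).

(ii) Take a finitely valued $\xi$ such that $c=\xi-\mathbb E\xi$ satisfies $\|c\|_p>\rho\|\xi\|_p$. After a small perturbation, $c$ never vanishes. Consider $\zeta=(\mathbb E\xi)/c$ under the probability with density $|c|^p/\|c\|_p^p$. The mean of $j(\zeta)$ is a multiple of the original mean of $c$, so it is zero. Also $\|1+\zeta\|_p=\|\xi\|_p/\|c\|_p<1/\rho$, which forces $\mathbb E\zeta<0$. For the last assertion, add a small positive constant to $\zeta$. ∎

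For $c\in X$ and a finitely valued random vector $v$ in $X$, put

$$\Gamma(c,v)=\langle\mathbb Ev-c,\ \mathbb EJ(v-c)\rangle.$$

In Hilbert space the corresponding quantity is a square, but here it can be negative. The second constant is

$$\nu_p=\sup\Big\{\frac{\|c\|}{(\mathbb E\|v\|^p)^{1/p}}:\ k\ge1,\ c\text{ and }v\text{ in }\ell_p^k,\ \Gamma(c,v)<0\Big\}.$$

**Lemma 2.3.**

(i) *$\mu_p\le\nu_p\le1+\mu_p\le 3$, and $\nu_p\to3$ as $p\to\infty$.*

(ii) *There is $\gamma>0$, depending only on $p$, such that in every $X$*

$$\Gamma(c,v)\ge\gamma\big(\nu_p^{-p}\|c\|^p-\mathbb E\|v\|^p\big)$$

*whenever the right side is positive.*

*Proof.* (i) The lower bound follows from the last assertion of Lemma 2.2, with $c=1$ and $v=1+\zeta$.

Suppose that $\Gamma(c,v)<0$. The convex function $x\mapsto\mathbb E\|v-x\|^p$ then has positive derivative at $c$ in the direction $\mathbb Ev-c$. Therefore

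$$\mathbb E\|v-c\|^p\le\mathbb E\|v-\mathbb Ev\|^p\le\mu_p^p\,\mathbb E\|v\|^p,$$

and the triangle inequality gives the upper bound.

Fix $2<a<3$ and $0<s<(3-a)/3$. Let $c=(a,3s-1)$ and $v=(1,\chi)$, where $\chi=1$ with probability $s$ and $\chi=-1$ otherwise. Then

$$\Gamma(c,v)=(a-1)^p-s^2(2-3s)^{p-1}+s(1-s)(3s)^{p-1}.$$

This is negative for large $p$, because $2-3s>a-1>3s$. For such $p$ we have $\nu_p\ge2^{-1/p}a$.

(ii) By Lemma 2.2 there is a finitely valued real $v_0$ with $\mathbb E|v_0|^p=1$ and $\gamma:=-\mathbb Ev_0\,\mathbb Ej(v_0)>0$. By density of simple functions we may assume that $X=\ell_p^k$.

Let $s\geq 0$ satisfy $s^p<\nu_p^{-p}\|c\|^p-\mathbb E\|v\|^p$. The pair $(c,0)$, $(v,sv_0)$ in $\ell_p^{k+1}$ has ratio greater than $\nu_p$. Its value of $\Gamma$, which is $\Gamma(c,v)-\gamma s^p$, is therefore nonnegative. Let $s$ increase to its upper limit. ∎

The next lemma is essentially the main result of [13]. We include a proof because we need it for inexact evaluations.

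**Lemma 2.4.** *Let $0<\sigma,\eta<1\le M$. Let $G:\ell_p^d\to\ell_p^d$ be $(1-\sigma)$-Lipschitz, with its fixed point $z$ in $Z=[-M,M]^d$. A point within $\eta$ of $z$ can be found from $O(d^2\log(2dM/(\sigma\eta)))$ evaluations of $G$ on $Z$, each with error at most $h=\sigma^2\eta/10$.*

*Proof.* Let $Y\subset Z$ be finite and nonempty. We claim that there is $x\in Z$ such that, for every $g$, at least $|Y|/(d+1)$ points $y\in Y$ satisfy

$$\langle g,J(y-x)\rangle\ge0. \tag{2.3}$$

Suppose not. Then for each $x$ some $g$ violates the claim, and the same $g$ violates it near $x$. A partition of unity gives a continuous field $g(x)$ that is a convex combination of violating vectors at each $x$. By Carathéodory's theorem, $d+1$ of them suffice. Hence for each $x$ some $y\in Y$ has $\langle g(x),J(y-x)\rangle<0$.

By Brouwer's theorem, some $x$ equals the coordinatewise truncation of $x-g(x)$ to $Z$. At this point $g_i(x)(y_i-x_i)\ge0$ for all $i$ and all $y\in Z$. This contradiction proves the claim.

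Start with a grid $Y$ that is $h$-dense in $Z$ and has at most $(2dM/h+2)^d$ points. Choose $x$ as in the claim, let $g$ be the computed value of $x-Gx$, and delete all $y$ satisfying (2.3). Repeat. After the stated number of rounds, $Y$ is empty.

In some round a point $y$ with $\|y-z\|\le h$ is deleted. Since $\|y-Gy\|\le2h$, in that round

$$0\ge\langle g,J(x-y)\rangle\ge\|x-y\|^{p-1}(\sigma\|x-y\|-3h).$$

Thus $\|x-z\|\le4h/\sigma$ and $\|g\|\le9h/\sigma$. The evaluation point with the smallest $\|g\|$ therefore satisfies $\sigma\|x-z\|\le\|x-Gx\|\le10h/\sigma$. ∎

We also need three classical facts.

**Lemma 2.5.**

(i) (Hoeffding) *A sum of $n$ independent random variables with values in $[-b,b]$ exceeds its mean by $ns$ or more, where $s>0$, with probability at most $\exp(-ns^2/(2b^2))$.*

(ii) (Grünbaum [12]) *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

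(iii) ([18, Theorem 18.8]) *A closed convex set in $\mathbb R^d$ with nonempty interior is the intersection of its supporting half-spaces at the boundary points where the supporting half-space is unique.*

## 3. MAIN RESULTS

We first give two dimension-free algorithms and show that their ratios cannot be improved. We then treat nonexpansive retracts.

**Algorithm 3.1.** *Suppose that $0\in C$. Put $t=\varepsilon/4$, $\beta=t/(18L^2)$, $x_0=0$ and*

$$x_{n+1}=(1-\beta-\beta t)x_n+\beta Tx_n,\qquad n\ge0. \tag{3.1}$$

**Remark 3.2.** When $0\in C$, the projections in (1.1) and (1.2) have no effect. The path (1.1) is then a reparametrization of $t\mapsto R_t0$, and (3.1) is (1.2) with $\beta_n=\beta$ and $\alpha_n=\beta t/(1-\beta)$.

**Theorem 3.3.** *Let $0\in C$ and $T\in\mathcal P(C,L)$. Then $\|R_t0\|\le\mu_p\|x^*\|$ for all $t>0$, and Algorithm 3.1 gives a $(\mu_p,\varepsilon)$-solution after $O(L^2\varepsilon^{-2}\log(2L/\varepsilon))$ evaluations.*

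*Proof.* Let $z=R_t0$. Since $Az=-tz$, (2.1) gives $\langle z,J(x^*-z)\rangle\ge0$. By Lemma 2.2, $\|z\|\le\mu_p\|x^*\|\le2$. For $t=\varepsilon/4$ this yields $\|Az\|\le\varepsilon/2$.

By Lemma 2.1, $\|x_n-z\|\le\varepsilon/(4L)$ after the stated number of steps. Since $A$ is $2L$-Lipschitz, $x_n$ satisfies (1.3). ∎

If $0\notin C$, the origin cannot serve as the anchor. We move instead toward a point of $C$ chosen to bring us closer to all points of small norm at once.

Put $C_r=C\cap B(0,r)$ and $\kappa=\gamma(\varepsilon/6)^p$. By the Hölder continuity of $J$, there is $\theta\in(0,1)$ with $1/\theta\le(2/\varepsilon)^K$ such that

$$\|a+\theta h\|^p\le\|a\|^p+p\theta\langle h,Ja\rangle+\theta\kappa/4\qquad(\|a\|\le4,\ \|h\|\le7). \tag{3.2}$$

Set

$$t=\frac{\varepsilon}{12},\qquad\eta=\min\Big\{\frac{\varepsilon}{4L},\frac{\theta\kappa}{p4^p}\Big\},\qquad n_0=\Big\lceil\frac{2\cdot3^p}{\theta\kappa}\Big\rceil.$$

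**Algorithm 3.4.** *For $r=\varepsilon/6,2\varepsilon/6,\dots$ in turn, skipping those with $C_r=\emptyset$, choose $x_0\in C_r$ and do the following for $n=0,\dots,n_0$.*

1. *Starting at $x_n$, apply (2.2) with $u=x_n$ exactly $\lceil72L^2t^{-2}\log(6/\eta)\rceil$ times. Call the result $z_n$.*
2. *If $\|z_n\|\le\nu_pr+\varepsilon/2$, evaluate $Tz_n$. Return $z_n$ if $\|z_n-Tz_n\|\le\varepsilon$, and otherwise pass to the next $r$.*
3. *If $\|z_n\|>\nu_pr+\varepsilon/2$, choose $u_n\in C_r$ such that*
$$\langle u_n-z_n,J(y-z_n)\rangle\ge\kappa\qquad\text{for all }y\in C_r, \tag{3.3}$$
*and put $x_{n+1}=(1-\theta)z_n+\theta u_n$.*

**Remark 3.5.** A point $u_n$ satisfying (3.3) exists. Take $y_1,\dots,y_k\in C_r$ and put $a_{il}=\langle y_i-z_n,J(y_l-z_n)\rangle$. For a probability vector $\pi$, let $v$ equal $y_l$ with probability $\pi_l$. By Lemma 2.3,

$$\sum_{i,l}\pi_i\pi_la_{il}=\Gamma(z_n,v)\ge\gamma\big((r+\varepsilon/6)^p-r^p\big)\ge\kappa.$$

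Thus the matrix game $(a_{il})$ has value at least $\kappa$. By the minimax theorem, some convex combination of the $y_i$ satisfies (3.3) for $y=y_1,\dots,y_k$. Each inequality in (3.3) defines a weakly closed subset of the weakly compact set $C_r$, so all of them have a common solution. Choosing it requires no evaluation of $T$.

**Theorem 3.6.** *For every $C$ and every $T\in\mathcal P(C,L)$, Algorithm 3.4 returns a $(\nu_p,\varepsilon)$-solution after at most $(2L/\varepsilon)^K$ evaluations.*

*Proof.* Let $r^*$ be the first value of $r$ with $r\ge\|x^*\|$. Then $r^*\le\|x^*\|+\varepsilon/6$. Since $\nu_p\le3$, any point returned with $r\le r^*$ is a $(\nu_p,\varepsilon)$-solution. It suffices to show that the run with $r=r^*$ returns a point.

In that run $x^*\in C_r$ and $\|x_0-x^*\|\le3$. Suppose that $\|x_n-x^*\|\le3$. Then $\|x_n-R_tx_n\|\le6$, so Lemma 2.1 gives $\|z_n-R_tx_n\|\le\eta$. Consequently

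$$\|Az_n\|\le6t+2L\eta\le\varepsilon,\qquad\|z_n-x^*\|\le\|x_n-x^*\|+\eta\le4.$$

If step 2 applies, then $z_n$ is returned. Otherwise, (3.2) and (3.3) with $y=x^*$ give

$$\|x_{n+1}-x^*\|^p\le\|x_n-x^*\|^p+p4^{p-1}\eta-p\theta\kappa+\frac{\theta\kappa}4\le\|x_n-x^*\|^p-\frac{\theta\kappa}2.$$

So the bound $\|x_n-x^*\|\le3$ persists, and step 3 cannot occur $n_0+1$ times. The number of evaluations follows from the choice of parameters. ∎

We now show that both ratios are optimal. Call a nonexpansive retraction of $C$ onto a line segment that meets $B(0,1)$ a *segment mapping*. Such a mapping belongs to $\mathcal P(C,1)$.

**Theorem 3.7.** *In each of the following cases there are $\varepsilon,a>0$, depending only on $p$ and $\rho$, such that the assertion holds for all large $d$.*

(i) *Let $1\le\rho<\mu_p$. There is $C\subset\ell_p^d$, defined by $2d$ linear inequalities and containing $0$, with the following property. Any randomized method that finds a $(\rho,\varepsilon)$-solution with probability at least $1/2$ for every segment mapping needs at least $e^{ad}$ evaluations in the worst case.*

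(ii) *Let $1\le\rho<\nu_p$. The same holds, except that $C$ need not contain $0$.*

(iii) *Let $1\le\rho<\mu_p$ and $C=\ell_p^d$. Any deterministic method that finds a $(\rho,\varepsilon)$-solution for every segment mapping needs at least $ad$ evaluations in the worst case.*

*Proof.* We prove (i) and (ii) together. By the definition of $\nu_p$ and scaling, there are $c$ and $v$ in some $\ell_p^k$, and numbers $\varepsilon,\tau>0$, such that

$$\|c\|>\rho+2\varepsilon,\qquad\mathbb E\|v\|^p<1,\qquad\langle\mathbb E\zeta,\phi\rangle=-2\tau,$$

where $\zeta=v-c$ and $\phi=\mathbb EJ\zeta$. In case (i), Lemma 2.2(ii) lets us arrange in addition that $\langle c,\phi\rangle>0$.

First we construct the domain and the mappings. Let $n=\lfloor d/k\rfloor$, and let $\zeta_1,\dots,\zeta_n$ be independent copies of $\zeta$. Padding with zeros, define vectors in $\mathbb R^d$ by

$$\mathbf c=n^{-1/p}(c,\dots,c),\qquad w=n^{-1/p}(\zeta_1,\dots,\zeta_n),\qquad\Phi=(\phi,\dots,\phi).$$

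Take a constant $H\ge\max\|\zeta\|_\infty/\tau$, and in case (i) also $H\ge\|c\|_\infty/\langle c,\phi\rangle$. Put

$$C=\{x:\ n\|x-\mathbf c\|_\infty\le H\langle\mathbf c-x,\Phi\rangle\}. \tag{3.4}$$

This set does not depend on $w$. It contains $\mathbf c$, and in case (i) it contains $0$.

Let $\Omega$ be the event that

$$\frac1n\sum_i\|c+\zeta_i\|^p\le1\qquad\text{and}\qquad\frac1n\sum_i\langle\zeta_i,\phi\rangle\le-\tau.$$

For large $d$, its probability is at least $1/2$. On $\Omega$ we have $w\ne0$, $\|\mathbf c+w\|\le1$ and $\mathbf c+w\in C$. Define

$$T_wx=\mathbf c+\psi\Big(\frac{\langle x-\mathbf c,Jw\rangle}{\|w\|^p}\Big)w,\qquad\psi(s)=\min\{1,\max\{0,s\}\}. \tag{3.5}$$

Since $\|Jw\|_q=\|w\|^{p-1}$, this is a nonexpansive retraction onto $[\mathbf c,\mathbf c+w]$. Hence it is a segment mapping.

A point $x$ with $T_wx=\mathbf c$ is never a $(\rho,\varepsilon)$-solution. Indeed, $\|x-T_wx\|\le\varepsilon$ would give $\|x\|\ge\|c\|-\varepsilon>\rho+\varepsilon$.

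Next we show that a single evaluation almost always returns $\mathbf c$. Fix $x\in C$, and let $y=x-\mathbf c$ have blocks $y_1,\dots,y_n$. The number $\langle y,Jw\rangle$ is a positive multiple of $\sum_i\langle y_i,J\zeta_i\rangle$. The terms of this sum are independent and bounded in absolute value by $b\|y\|_\infty$, where $b=\max\|J\zeta\|_1$. By (3.4), the sum has mean $\langle y,\Phi\rangle\le-n\|y\|_\infty/H$. Lemma 2.5(i) gives

$$\Pr\{\langle x-\mathbf c,Jw\rangle>0\}\le e^{-n/(2b^2H^2)}. \tag{3.6}$$

This is also true, trivially, when $y=0$.

Now consider a method with at most $N$ evaluations, and fix its random choices. Answer every evaluation by $\mathbf c$. This determines at most $N+1$ points of $C$, including the output, and none of them depends on $w$. If all of them satisfy $\langle x-\mathbf c,Jw\rangle\le0$, then the method behaves in the same way on $T_w$ and fails. Averaging over $w$ and the random choices, we obtain from (3.6)

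$$\tfrac14\le\tfrac12\Pr(\Omega)\le(N+1)e^{-n/(2b^2H^2)}.$$

This proves (i) and (ii).

Finally we prove (iii). By Lemma 2.2(ii) and scaling, there are real numbers $\varepsilon,\sigma>0$ and $c>\rho+2\varepsilon$, and a random variable $\zeta$ with values $s_1,\dots,s_k$, such that

$$\mathbb Ej(\zeta)=0,\qquad\mathbb E|c+\zeta|^p=1-\sigma.$$

Answer every evaluation by $\mathbf c=d^{-1/p}(c,\dots,c)$. Let $x^0,\dots,x^N$ be the evaluation points and the output. Consider the nonnegative $d\times k$ matrices $\pi$ with row sums one and

$$\sum_{i,l}(x^n_i-\mathbf c_i)\,\pi_{il}\,j(s_l)=0,\qquad n=0,\dots,N.$$

The matrix whose rows all equal the law of $\zeta$ is one of them. Hence this polytope has a vertex $\pi$ with

$$d^{-1}\sum_{i,l}\pi_{il}|c+s_l|^p\le1-\sigma.$$

A vertex has at most $d+N+1$ nonzero entries, so all but at most $N+1$ rows are unit vectors. Put $w_i=d^{-1/p}j^{-1}\big(\sum_l\pi_{il}j(s_l)\big)$. Then $\langle x^n-\mathbf c,Jw\rangle=0$ for every $n$, and

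$$\|\mathbf c+w\|^p\le1-\sigma+\frac{N+1}d\max_l|c+s_l|^p.$$

If $(N+1)/d$ is small enough, the right side is at most $1$. Then (3.5) defines a segment mapping on which the method fails. ∎

For fixed $L$ and $\varepsilon$, searching a net of $C\cap B(0,1)$ finds a $(1,\varepsilon)$-solution with $e^{O(d)}$ evaluations. So the exponents in (i) and (ii) have the right order. The lower bounds also apply to approximating $x^*$ in norm: for nonexpansive $T$, every point of $C$ within $\varepsilon/2$ of $x^*$ is a $(1,\varepsilon)$-solution.

**Corollary 3.8.** *Let $X$ be infinite dimensional. Call $\rho\ge1$ attainable for a family of domains if $(\rho,\varepsilon)$-solutions can be found, for all $C$ in the family and all $T\in\mathcal P(C,L)$, with a number of evaluations depending only on $p,\rho,L,\varepsilon$. The least attainable ratio is $\mu_p$ for the domains containing $0$, and $\nu_p$ for all domains. These ratios differ for all large $p$.*

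*Proof.* The space $X$ contains an isometric copy of every $\ell_p^d$. Combine Theorems 3.3, 3.6 and 3.7 with Lemma 2.3(i). ∎

We turn to nonexpansive retracts of $\ell_p^d$, $d\ge2$. An evaluation at $z$ shows that $\langle Az,J(z-x^*)\rangle\ge0$, which is in general a nonconvex condition on $x^*$. It is a linear condition when $Az$ has only two nonzero coordinates. We shall show that conditions of this kind suffice.

Let $m(a_1,a_2,a_3)$ be the real number $s$ that minimizes $\sum_l|s-a_l|^p$. Then

$$\vartheta:=m(1,0,0)=\big(1+2^{1/(p-1)}\big)^{-1}\ne\tfrac13.$$

A *term* is a function built from variables by composing $m$. Its *depth* is the greatest number of nested applications of $m$. Terms act on vectors coordinatewise.

Every term is nondecreasing in each variable and commutes with the affine mappings of $\mathbb R$. Hence it is $1$-Lipschitz for the maximum norm, and its value lies between its least and greatest arguments.

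Call a term $f$ in three variables an *$s$-majority* if $f(1,0,0)$, $f(0,1,0)$ and $f(0,0,1)$ are at most $s$. If two of its arguments are at most $a$ and the third is at most $a'$, where $a\le a'$, then

$$f\le a+s(a'-a). \tag{3.7}$$

**Lemma 3.9.** *For $0<s\le1/2$ there is an $s$-majority of depth at most $K\log^2(1/s)$.*

*Proof.* Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$. Let $W$ be the closure of the set of all $f(e_1,e_2,e_3)$, where $f$ is a term. Then $W$ is closed under $m$. It is convex, since $m(x,y,y)=\vartheta x+(1-\vartheta)y$. It has interior points, since it contains $e_1,e_2,e_3$ and $(\vartheta,\vartheta,\vartheta)$.

We first show that $0\in W$. Otherwise, by Lemma 2.5(iii), some boundary point $x$ has a unique supporting half-space $H$, and $0\notin H$. This half-space is the closure of the increasing union of the sets $x+\lambda(W-x)$, $\lambda>0$. So $H$ is closed under $m$.

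Write $H=\{y:\langle y,g\rangle\ge1\}$. Since $e_i\in H$, all $g_i$ are positive. After rescaling the coordinates, we find that $\{y:y_1+y_2+y_3\ge1\}$ is closed under $m$. Applying $m$ to the three points $e_i$ gives $3\vartheta\ge1$. Applying it to the three points $(\frac23,\frac23,\frac23)-e_i$ gives $3\vartheta\le1$. This contradicts $\vartheta\ne\frac13$.

Thus a $\frac1{12}$-majority exists, with depth depending only on $p$. We next improve an arbitrary $s$-majority $f$, where $s\le\frac1{12}$. For $\{i,k,l\}=\{1,2,3\}$ with $k<l$, put

$$a=f(e_1,e_2,e_3),\qquad b^i=f(a,e_k,e_l),\qquad c^i=f(b^k,b^l,e_i).$$

By (3.7), coordinatewise,

$$a\le(s,s,s),\qquad b^1\le(s^2,2s,2s),\qquad c^1\le(3s,3s^2,3s^2),$$

and similarly for the other indices. So every coordinate of $f(c^1,c^2,c^3)$ is at most $6s^2$. We have obtained a $6s^2$-majority of at most four times the depth of $f$.

Starting from $s=\frac1{12}$ and repeating $n$ times gives a $\frac16 2^{-2^n}$-majority of depth at most $K4^n$. ∎

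**Lemma 3.10.** *Let $M\ge1$ and $0<\sigma<1$. There is $\delta\in(0,1)$, depending only on $p,d,M,\sigma$, with $\log(1/\delta)\le K\log^4(2dM/\sigma)$ and the following property.*

*Let $S:\ell_p^d\to\ell_p^d$ be nonexpansive and let $b\in[-M,M]^d$. Suppose that for each two-element set $U$ of indices there is $z^U\in[-M,M]^d$ with*

$$\|z^U-Sz^U\|\le\delta,\qquad|z^U_i-b_i|\le\sigma\quad(i\in U).$$

*Then $\|b-Sb\|\le7d\sigma$.*

*Proof.* By scaling we may take $M=1$. We call $\|z-Sz\|$ the residual of $z$.

We first prove the following claim. For $0<\eta<1$ there is $\Lambda\in[1,(2d/\eta)^K]$ such that, if $z^1,z^2,z^3\in[-2,2]^d$ have residuals at most $r>0$, then some $z$ satisfies

$$\|z-m(z^1,z^2,z^3)\|_\infty\le\eta,\qquad\|z-Sz\|\le\Lambda r. \tag{3.8}$$

Let $c=m(z^1,z^2,z^3)$ and $0<\omega<1$. Put $z=R_tc$, where $t=r/\omega$ and $R_t$ is formed from $S$. By Lemma 2.1, $\|z-z^l\|\le\|c-z^l\|+\omega$. Since $\|c-z^l\|\le4d$, the functions $\varphi_i(s)=\sum_l|s-z_i^l|^p$ satisfy

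$$\sum_i\big(\varphi_i(z_i)-\varphi_i(c_i)\big)\le3p(5d)^{p-1}\omega.$$

Each summand is nonnegative, because $c_i$ minimizes $\varphi_i$. We also have

$$|a+h|^p\ge|a|^p+pj(a)h+|h|^{\max\{p,2\}}/K\qquad(|a|\le4,\ |h|\le1).$$

By this inequality and convexity, a summand with $|z_i-c_i|\ge\eta$ is at least $\eta^{\max\{p,2\}}/K$. Taking $\omega$ to be a large enough fixed power of $\eta/(2d)$ therefore forces $\|z-c\|_\infty\le\eta$. The residual of $z$ is $t\|z-c\|\le rd/\omega$, which proves (3.8).

Next we glue the points $z^U$ together. Let $k_0=\lceil\log_{5/4}d\rceil$ and $s=\sigma/(2k_0)$, and take an $s$-majority $f$ from Lemma 3.9. For an index set $U$ with $|U|\ge3$, split $U$ into three parts $U_1,U_2,U_3$ as equally as possible. Define recursively

$$z^U=f(z^{U\setminus U_1},z^{U\setminus U_2},z^{U\setminus U_3})\in[-1,1]^d.$$

Since $2\le|U\setminus U_l|\le\frac45|U|$, the recursion has at most $k_0$ levels. Each $i\in U$ belongs to two of the three smaller sets. By (3.7) and its mirror image, the bound on $|z_i^U-b_i|$ for $i\in U$ grows by at most $2s$ at each level.

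The point $x=z^{\{1,\dots,d\}}$ therefore satisfies $\|x-b\|_\infty\le2\sigma$. It is the value, at the original points, of a term of depth at most $k$, where $1\le k\le K\log^3(2d/\sigma)$.

Finally, take $\eta=\sigma/k$ and $\delta=\sigma\Lambda^{-k}$. By induction on $n\le k$, the value of each term of depth at most $n$ lies within $n\eta$, in the maximum norm, of a point with residual at most $\Lambda^n\delta$. Indeed, these nearby points lie in $[-2,2]^d$, and the inductive step follows from (3.8) and the Lipschitz property of $m$.

So some $z$ has $\|z-b\|_\infty\le3\sigma$ and residual at most $\sigma$. It follows that $\|b-Sb\|\le2\|b-z\|+\sigma\le7d\sigma$. ∎

Now let $Q$ be a nonexpansive retraction of $\ell_p^d$ onto $C$. For $T\in\mathcal P(C,L)$ put $S=R_{2L}\circ Q$. This mapping is nonexpansive on $\ell_p^d$, and $Fix(S)=Fix(T)$. Set

$$\sigma=\frac{\varepsilon}{28dL},\qquad\tau=\sigma^{K_1},\qquad M=\frac8\tau,$$

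where $K_1\ge1$ is a large constant, depending only on $p$, that is fixed in the proof below. Take $\delta$ from Lemma 3.10, and set $t=\delta\tau/36$ and $\eta=\min\{\delta/4,\tau^q\}$. For a two-element index set $U$, let $D_U$ be the diagonal matrix with entries $1+\tau$ on $U$ and $\tau$ elsewhere.

**Algorithm 3.11.** *Start with $P=B(0,2)$, and repeat the following $\lceil3d\log(2/\tau)\rceil$ times.*

1. *Let $b$ be the centroid of $P$. For each two-element set $U$, compute a point $z^U$ within $\eta$ of the solution of*
$$z-Sz+tD_U(z-b)=0. \tag{3.9}$$
2. *If some $U$ has $\max_{i\in U}|z_i^U-b_i|>\sigma$, put $g_i=j^{-1}(z_i^U-b_i)$ for $i\in U$ and $g_i=0$ otherwise.*
3. *If there is no such $U$, accept $b$ and put $g=-Jb$. If this $b$ is zero, stop repeating.*
4. *Replace $P$ by $P\cap\{y:\langle y-b,g\rangle\ge0\}$.*

*Return $Qb$, where $b$ is an accepted point of least norm.*

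**Theorem 3.12.** *Let $C$ be a nonexpansive retract of $\ell_p^d$, $d\ge2$, and let $T\in\mathcal P(C,L)$. Algorithm 3.11 returns a $(1,\varepsilon)$-solution, and it can be carried out with at most $Kd^5\log^9(2dL/\varepsilon)$ evaluations of $T$.*

*Proof.* We first examine (3.9). Write $D=D_U$, with diagonal entries $D_i$. Equation (3.9) says that $z$ is fixed by

$$Gz=(I+tD)^{-1}(Sz+tDb).$$

This mapping is a contraction with constant $1/(1+t\tau)$, so $z$ exists and is unique. Applying (2.1) to $S$ gives

$$\sum_iD_i(z_i-b_i)\,j(z_i-x_i^*)\le0. \tag{3.10}$$

Since $\|b-x^*\|\le3$, Hölder's inequality yields

$$\sum_iD_i|z_i-x_i^*|^p\le\sum_iD_i|b_i-x_i^*|^p\le6^p.$$

Hence $\|z\|\le7/\tau$, and $|z_i-x_i^*|\le6$ for $i\in U$. Moreover, $\|z-Sz\|\le2t\|z-b\|\le\delta/2$. Thus $z^U\in[-M,M]^d$ and $\|z^U-Sz^U\|\le\delta$. By Lemma 3.10, every accepted point satisfies

$$\|b-Sb\|\le7d\sigma=\frac{\varepsilon}{4L}. \tag{3.11}$$

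Next we show that a cut from step 2 removes no point of $B(x^*,\tau)$. For every $i$,

$$-(z_i-b_i)j(z_i-x_i^*)\le|b_i-x_i^*|^p,$$

because the left side is positive only when $z_i$ lies between $b_i$ and $x_i^*$. Hence (3.10) gives

$$\sum_{i\in U}(z_i-b_i)j(z_i-x_i^*)\le3^p\tau.$$

The coordinates in this sum are bounded by an absolute constant, and $\eta\le\tau^q$. So the same sum with $z^U$ in place of $z$ is at most $K\tau$.

Let $s_1,s_2$ be the two numbers $g_i(z_i^U-x_i^*)$, $i\in U$. Since $j$ is multiplicative, the last bound reads $j(s_1)+j(s_2)\le K\tau$. Therefore

$$s_1\le j^{-1}\big(j(-s_2)+K\tau\big)\le-s_2+K\tau^{\min\{1,q-1\}}.$$

On the other hand, $\langle z^U-b,g\rangle=\sum_{i\in U}|z_i^U-b_i|^q\ge\sigma^q$. Since $\|g\|_q\le K$, every $y\in B(x^*,\tau)$ satisfies

$$\langle y-b,g\rangle\ge\sigma^q-K\tau^{\min\{1,q-1\}}-K\tau.$$

These constants do not depend on $K_1$, and $\sigma<1/2$. Fix $K_1$ so large that the right side is positive.

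Now we bound the norm of the output. The initial set $P$ contains $B(x^*,\tau)$. Unless $0$ is accepted, Lemma 2.5(ii) shows that the final set has smaller volume than this ball. So some cut from step 3 removes a point $y\in B(x^*,\tau)$. For that cut $\langle y,Jb\rangle>\|b\|^p$, whence $\|b\|<\|y\|$. In either case, the accepted point $b$ of least norm satisfies $\|b\|\le\|x^*\|+\tau$.

Let $x=Qb$. Since $Sb=R_{2L}x\in C$, (3.11) gives

$$\|x-R_{2L}x\|=\|Qb-QSb\|\le\frac{\varepsilon}{4L}.$$

Thus $\|x-b\|\le\varepsilon/2$ and $\|x\|\le\|x^*\|+\varepsilon$. Also

$$\|Ax\|\le\|AR_{2L}x\|+2L\|x-R_{2L}x\|=4L\|x-R_{2L}x\|\le\varepsilon.$$

So $x$ is a $(1,\varepsilon)$-solution.

Finally we count the evaluations. Put $\lambda=\log(2dL/\varepsilon)$. Then $\log(1/\tau)\le K\lambda$, while $\log(1/t)$ and $\log(1/\eta)$ are at most $K\lambda^4$. There are at most $Kd\lambda$ repetitions, each with fewer than $d^2$ equations (3.9).

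By Lemma 2.4, each equation requires at most $Kd^2\lambda^4$ evaluations of $S$ on $[-M,M]^d$, to accuracy $e^{-K\lambda^4}$. The point $Sy$ is the fixed point of the $\frac12$-contraction $z\mapsto(Tz+2LQy)/(1+2L)$ of $C$, and $\|Qy-Sy\|\le2\|y-x^*\|$. Iterating from $Qy$ reaches the required accuracy with $K\lambda^4$ evaluations of $T$. The total is at most $Kd^5\lambda^9$. ∎

**Remark 3.13.** By compactness and the uniqueness of $x^*$, the outputs of Algorithm 3.11 converge to $x^*$ as $\varepsilon\to0$. Theorem 3.7(iii) shows that some dependence on $d$ is unavoidable for deterministic methods. Theorem 3.7(i) shows that the hypothesis on $C$ cannot be dropped.

Theorems 3.6 and 3.12 bound the number of evaluations only, and we make no claim about running time. We have not determined for which $p$, if any, the constants $\mu_p$ and $\nu_p$ coincide.

## REFERENCES

[1] K. A. Baker and A. F. Pixley, *Polynomial interpolation and the Chinese remainder theorem for algebraic systems*, Math. Z. **143** (1975), 165–174.

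[2] B. Beauzamy and B. Maurey, *Points minimaux et ensembles optimaux dans les espaces de Banach*, J. Funct. Anal. **24** (1977), 107–139.

[3] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996.

[4] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. **48** (1974), 114–126.

[5] X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[6] C. E. Chidume and H. Zegeye, *Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps*, Proc. Amer. Math. Soc. **132** (2004), 831–840.

[7] W. J. Davis and P. Enflo, *Contractive projections on $\ell_p$ spaces*, in: Analysis at Urbana I, London Math. Soc. Lecture Note Ser. 137, 1989, 151–161.

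[8] K. Deimling, *Zeros of accretive operators*, Manuscripta Math. **13** (1974), 365–374.

[9] X. Dong, Y. Yao, R. Chen and Y.-C. Liou, *Convergence of the path and its discretization to the minimum-norm fixed point of pseudocontractions*, revised version, 2014.

[10] U. Feige, V. S. Mirrokni and J. Vondrák, *Maximizing non-monotone submodular functions*, SIAM J. Comput. **40** (2011), 1133–1153.

[11] C. Franchetti, *The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant*, Boll. Un. Mat. Ital. B (7) **4** (1990), 803–821.

[12] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

[13] S. Haslebacher, J. Lill, P. Schnider and S. Weber, *Query-efficient fixpoints of $\ell_p$-contractions*, arXiv:2503.16089.

[14] J. Lee, *Optimal oracle complexity of dual Halpern iteration in normed spaces*, arXiv:2610.26484.

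[15] S. Matsushita and W. Takahashi, *Approximating fixed points of nonexpansive mappings in a Banach space by metric projections*, Appl. Math. Comput. **196** (2008), 422–425.

[16] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[17] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] S. Samadi and F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, arXiv:2307.12511.

[20] Y. Yao, V. Colao, G. Marino and H. K. Xu, *Implicit and explicit algorithms for minimum-norm fixed points of pseudocontractions in Hilbert spaces*, Taiwanese J. Math. **16** (2012), 1489–1506.

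[21] H. Zegeye, N. Shahzad and M. A. Alghamdi, *Minimum-norm fixed point of pseudocontractive mappings*, Abstr. Appl. Anal. **2012**, Article ID 926017.

[22] H. Zhang, L. Chen, J. Xu and J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530.
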